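# Finding Constraint Patterns Consistent with Examples Using Queries: A Mal'tsev Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a union of at most $k$ patterns consistent with positive and negative examples, when a teacher who knows a smallest consistent union answers membership queries. Ishizaka, Arimura and Shinohara showed that such a teacher makes this NP-hard problem tractable for unions of two tree patterns. We determine for which kinds of patterns over a finite domain queries have this effect. Here a pattern is a conjunction of constraints from a fixed finite set $\Gamma$ of relations, which contains the constants and the unary relations it can define. First, we show that if $\Gamma$ has no Mal'tsev polymorphism, then the problem remains NP-hard in spite of the teacher, for every sufficiently large constant $k$. Next, we show that if $\Gamma$ has a Mal'tsev polymorphism, then membership queries solve the problem in polynomial time for every fixed $k$. The same condition characterizes proper learnability with queries. We also answer a question of the above authors about the minimality of the teacher: for tree patterns, allowing the teacher one surplus pattern restores NP-hardness.

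## 1 Introduction

To learn within a fixed hypothesis space, one has to find a member of that space that agrees with the observed examples. This task, the consistency problem, is often easy for a single pattern and hard for a union of patterns. A single pattern is found by taking the least generalization of the positive examples. For a union, one must first decide which examples belong together, and this is NP-hard already for 2-term DNF [18].

Ishizaka, Arimura and Shinohara [15] proposed to overcome this hardness with a *minimally consistent oracle*, which answers queries according to a consistent hypothesis with the fewest patterns. They solved the consistency problem for unions of two tree patterns in polynomial time with membership queries. They later treated unions of $k$ tree patterns under a condition on the alphabet [3]. Queries have the same effect for $k$-term DNF [1, 6] and for conjunctive queries [8], but not for DNF with unboundedly many terms [12]. This leaves two questions. Which property of the patterns makes queries effective? And, as asked at the end of [15], can the minimality of the oracle be dropped?

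We study the first question for patterns built from a *constraint language* $\Gamma$, a finite set of relations on a finite domain. A pattern is a conjunction of constraints from $\Gamma$, and $\mathcal P_\Gamma^k$ is the space of unions of at most $k$ patterns. Terms, flat tree patterns, 2-CNF formulas, Horn formulas of bounded width and sparse linear systems all arise in this way. Least generalizations can always be computed in polynomial time. A union of $k$ patterns is also a conjunction of disjunctions of $k$ constraints, so it is easy to learn in a larger space [18]. The difficulty lies entirely in recovering the $k$ patterns.

Learning over constraint languages has been classified before, for a *single* formula with quantifiers and with unrestricted hypotheses [9, 10, 14]. See [7] for classifications of fitting and learning in the Boolean case. The boundary in [9, 14] is the property of having few subpowers, and 2-CNF lies on its easy side. We know of no earlier classification for unions, and the boundary turns out to be different.

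In this paper, we show that the boundary is the existence of a *Mal'tsev polymorphism*, an operation $m$ that preserves $\Gamma$ and satisfies $m(x,y,y)=m(y,y,x)=x$. First, suppose that $\Gamma$ has no such operation and contains the constants and its definable unary relations. We prove that, for some constant $k_0$, it is NP-hard to find a consistent union of *any* constant number of patterns, even when $k_0$ patterns suffice and a minimally consistent oracle is available (Theorem 6). Next, for every $\Gamma$ with a Mal'tsev polymorphism and every fixed $k$, we give a polynomial time algorithm using membership queries (Theorem 15). It needs no relation between $k$ and the size of the domain. As a result, we obtain one dichotomy for the consistency problem, for proper exact learning and for proper PAC learning with membership queries (Theorem 16). On the Boolean domain, the tractable languages are exactly the affine ones.

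As for the second question, any oracle with at most $k$ patterns is as useful as a minimal one for finding $k$ patterns (Lemma 3). For tree patterns, an oracle with $k+1$ patterns does not suffice unless P = NP (Theorem 9).

## 2 Preliminaries

Let $A$ be a finite set with $|A|\ge2$, and write $[n]=\{1,\dots,n\}$. A *constraint language* $\Gamma$ is a finite set of relations on $A$. We denote its largest arity by $r$. Throughout, $A$, $\Gamma$ and the bounds $k,K$ on the number of patterns are constants, while the number $n$ of variables grows.

An *atom* is an expression $R(X_{i_1},\dots,X_{i_j})$, where $R\in\Gamma$ and the variables, not necessarily distinct, are among $X_1,\dots,X_n$. There are at most $|\Gamma|n^r$ atoms. A *pattern* $p$ is a conjunction of atoms, and its *language* $L(p)\subseteq A^n$ is the set of points satisfying it. A *hypothesis* $H$ is a set of patterns, with $L(H)=\bigcup_{p\in H}L(p)$. The class of hypotheses with at most $k$ patterns is denoted by $\mathcal P_\Gamma^k$.

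The relations $\{a\}$ for $a\in A$ are called *constants*. If $\Gamma$ consists of the Boolean constants, then $\mathcal P_\Gamma^k$ is the class of $k$-term DNF. If it consists of the constants and equality, then the satisfiable patterns correspond to the tree patterns $f(t_1,\dots,t_n)$ whose arguments are constants or variables ranging over $A$.

A relation is *definable* if it is the projection of some $L(p)$ onto a list of distinct variables. An operation on $A$ is applied to tuples coordinatewise. It is a *polymorphism* of $\Gamma$ if every relation in $\Gamma$ is closed under it. For a nonempty $S\subseteq A^n$, the *least generalization* $lg(S)$ is the conjunction of all atoms true on $S$. The following facts are immediate (for the third, see e.g. [16]).

**Proposition 1.**
1. *$lg(S)$ is computable in time polynomial in $n$ and $|S|$.*
2. *If $S\subseteq L(p)$, then $S\subseteq L(lg(S))\subseteq L(p)$.*
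3. *Every definable relation, in particular every $L(p)$, is closed under the polymorphisms of $\Gamma$.*

A ternary operation $m$ is *Mal'tsev* if $m(x,y,y)=m(y,y,x)=x$ for all $x,y\in A$. One example is $xy^{-1}z$ in a group, which preserves cosets and hence linear equations. Another returns $z$ if $x=y$ and $x$ otherwise. It preserves equality and all unary relations.

We call $\Gamma$ *closed* if it contains the constants and every definable unary relation other than $\emptyset$ and $A$. Every Boolean language with constants is closed, and so is every language containing all unary relations. Any language becomes closed when we add the constants and then the definable unary relations. This does not change its Mal'tsev polymorphisms.

A *sample* $\langle T,F\rangle$ is a pair of disjoint nonempty subsets of $A^n$, and its size is $n|T\cup F|$. A hypothesis $H$ is *consistent* with it if $T\subseteq L(H)$ and $F\cap L(H)=\emptyset$. A *membership oracle* for $H$ tells whether a given point is in $L(H)$. It is *$k$-consistent* if $H$ is consistent and has at most $k$ patterns. Following [15], it is *minimally consistent* if $H$ has the fewest patterns among the consistent hypotheses.

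An algorithm *solves the consistency problem for $\mathcal P_\Gamma^k$ using membership queries* if, for every sample and every minimally consistent oracle, it outputs a consistent member of $\mathcal P_\Gamma^k$ when one exists, and "Fail" otherwise.

An *equivalence query* [2] about a target $H$ proposes a hypothesis $H'$. The answer is "Yes" if $L(H')=L(H)$, and otherwise a *counterexample* from the symmetric difference. A learning algorithm for $\mathcal P_\Gamma^k$ is *proper* if all its hypotheses are in $\mathcal P_\Gamma^k$.

## 3 Hardness of the consistency problem

A reduction to a problem with queries has to answer those queries itself. We therefore construct a set that is easy to recognize, but whose decomposition into few patterns is hard to find.

A *$d$-uniform hypergraph* consists of a finite set of vertices and a set of $d$-tuples of vertices, called edges. A coloring of the vertices is *proper* if no edge is monochromatic. We call a hypergraph *sparse* if the entries of each edge are distinct and its bipartite vertex-edge incidence graph has no cycle of length at most 8. In particular, two edges of a sparse hypergraph share at most one vertex. We use three known results.

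**Proposition 2.** *Let $Q,q,d,K\ge2$ be constants.*
1. (Guruswami and Lee [13]) *It is NP-hard to distinguish $Qq$-uniform hypergraphs that have a $q$-coloring in which each color occurs at least $Q-1$ times in every edge from those that have no proper $K$-coloring.*
2. (Dinur, Regev and Smyth [11]) *It is NP-hard to find a proper $K$-coloring of a 3-uniform hypergraph that has a proper 2-coloring.*
3. (Kun [17, Theorem 1]) *From a $d$-uniform hypergraph $G$ one can construct in polynomial time a sparse $d$-uniform hypergraph $G'$ such that $G'$ has a homomorphism to $G$, and $G'$ has a proper $K$-coloring only if $G$ has one.*

Put $q=4r$ and $s=2q-1$, so that $2rs<q^2$. Let $\mathcal J$ be the family of all $s$-element subsets of $[q^2]$, and put $k_0=q+2|\mathcal J|$. A $q$-coloring of a $q^2$-uniform hypergraph is *balanced* if each color occupies at most $s$ positions of each edge.

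For $Q=q$, the coloring in Proposition 2(1) is balanced, since $q^2-(q-1)^2=s$. Balanced colorings pull back along homomorphisms. Hence, for every $K$, the following problem is NP-hard:

> $\mathrm{GAP}_K$: distinguish sparse $q^2$-uniform hypergraphs that have a balanced coloring from those that have no proper $K$-coloring.

The main theorem of this section rests on three lemmas, which are proved after it.

**Lemma 3.** *Suppose that a polynomial time algorithm finds a consistent hypothesis in $\mathcal P_\Gamma^K$ whenever the sample has one in $\mathcal P_\Gamma^k$ and the oracle is minimally consistent. Then some polynomial time algorithm does so with every $k$-consistent oracle.*

**Lemma 4.** *Let $\Gamma$ be closed and have no Mal'tsev polymorphism. Then there are a definable relation $N\subseteq A^2$, unary relations $Z,Z'\in\Gamma$, and elements $a_0\in Z$, $a_1\notin Z$, $b_0\in Z'$, $b_1\notin Z'$ such that*
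1. *$(a_0,b_0),(a_1,b_0),(a_0,b_1)\in N$, and*
2. *every $(a,b)\in N$ satisfies $a\in Z$ or $b\in Z'$.*

**Lemma 5.** *Let $\Gamma$ be as in Lemma 4. From a sparse $q^2$-uniform hypergraph $G$ with at least one edge, one can compute in polynomial time a sample $\langle T,F\rangle$. There is also a set $\Omega$ of points, decidable in polynomial time given $G$, such that:*
1. *$T\subseteq\Omega$ and $F\cap\Omega=\emptyset$.*
2. *If $G$ has a balanced coloring, then $\Omega=L(H)$ for some $H\in\mathcal P_\Gamma^{k_0}$.*
3. *If some member of $\mathcal P_\Gamma^K$ is consistent with $\langle T,F\rangle$, then $G$ has a proper $K$-coloring.*

**Theorem 6.** *Let $\Gamma$ be closed and have no Mal'tsev polymorphism, let $K\ge k_0$, and assume $\mathrm P\ne\mathrm{NP}$. Then no polynomial time algorithm with a minimally consistent membership oracle finds a consistent hypothesis in $\mathcal P_\Gamma^K$ for all samples that have one in $\mathcal P_\Gamma^{k_0}$. In particular, for every $k\ge k_0$, the consistency problem for $\mathcal P_\Gamma^k$ cannot be solved in polynomial time using membership queries.*

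*Proof.* Suppose that such an algorithm exists. By Lemma 3, we may assume that it works with every $k_0$-consistent oracle. Given an instance $G$ of $\mathrm{GAP}_K$, run it on the sample of Lemma 5, answer its queries according to $\Omega$, and stop it at its time bound. Accept if it outputs a consistent member of $\mathcal P_\Gamma^K$.

If $G$ has a balanced coloring, then the oracle is $k_0$-consistent, and we accept. If $G$ has no proper $K$-coloring, then no such output exists, and we reject. Thus $\mathrm{GAP}_K$ is solved in polynomial time. $\square$

*Proof of Lemma 3.* Let $\mathcal S_0$ be the given sample. For $i=0,\dots,k-1$, run the algorithm on $\mathcal S_i$ with the given oracle, stopping it at its time bound. Obtain $\mathcal S_{i+1}$ by adding to $\mathcal S_i$ all the points queried in this run, labeled with their answers. Since $k$ is a constant, the total time is polynomial.

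Let $\mu_i$ be the least number of patterns in a hypothesis consistent with $\mathcal S_i$. The hypothesis of the oracle is consistent with every $\mathcal S_i$, so $1\le\mu_0\le\dots\le\mu_k\le k$. Hence $\mu_i=\mu_{i+1}$ for some $i<k$. A smallest hypothesis for $\mathcal S_{i+1}$ is then also a smallest one for $\mathcal S_i$, and it agrees with all the answers given in run $i$. So run $i$ is a run with a minimally consistent oracle, and it succeeds. We check the $k$ outputs and return a consistent member of $\mathcal P_\Gamma^K$ among them. $\square$

*Proof of Lemma 4.* We use the classical connection between Mal'tsev operations and rectangular relations, as is done for counting problems in [5]. A *corner* of a relation $\rho\subseteq A^p\times A^p$ consists of tuples $x_0,x_1,y_0,y_1$ with
$$(x_0,y_0),\ (x_1,y_0),\ (x_0,y_1)\in\rho,\qquad (x_1,y_1)\notin\rho .$$

The tables of the ternary polymorphisms $t$ of $\Gamma$ form the language of a pattern with one variable for each element of $A^3$. Indeed, the requirement that $t$ maps three given tuples of $R\in\Gamma$ into $R$ is an atom. Hence the set of pairs
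$$\big((t(a,b,b))_{a\ne b},\ (t(a,a,b))_{a\ne b}\big)$$
is definable. Let $\alpha=(a)_{a\ne b}$ and $\beta=(b)_{a\ne b}$. The three projections give the pairs $(\alpha,\alpha)$, $(\beta,\alpha)$ and $(\beta,\beta)$. The constants force $t(a,a,a)=a$, so the pair $(\alpha,\beta)$ could come only from a Mal'tsev polymorphism. Thus some definable relation has a corner.

Choose a definable $\rho$ with a corner $x_0,x_1,y_0,y_1$ and with as few pairs as possible. Let $U$ and $V$ be its two projections, and put
$$U_0=\{x\mid \{x\}\times V\subseteq\rho\},\qquad V_0=\{y\mid U\times\{y\}\subseteq\rho\}.$$
For $y\in V$, the set $\rho^y=\{x\mid(x,y)\in\rho\}$ is definable by means of the constants. The relation $\rho\cap(\rho^{y_0}\times V)$ still has the corner, so $y_0\in V_0$ by minimality. Symmetrically, $x_0\in U_0$. Clearly $x_1\notin U_0$ and $y_1\notin V_0$.

Suppose that $(x,y)\in\rho$ with $x\notin U_0$ and $y\notin V_0$. Choose $y'\in V$ with $(x,y')\notin\rho$. Then $\rho\cap(\rho^y\times V)$ is smaller than $\rho$ and has the corner $x_0,x,y_0,y'$, a contradiction. Therefore
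$$\rho=(U_0\times V)\cup(U\times V_0),$$
and $U_0=\rho^{y_1}$ is definable.

Let $i$ be a coordinate at which $x_0$ and $x_1$ differ. Suppose that $x\in U_0$ and $x'\in U-U_0$ had the same value at $i$. Fixing coordinate $i$ to that value would give a smaller definable relation with the corner $x,x',y_0,y_1$. Hence a tuple of $U$ is in $U_0$ if and only if its $i$th entry is in the projection $Z$ of $U_0$ onto $i$. Since $\Gamma$ is closed, $Z\in\Gamma$.

In the same way we obtain a coordinate $j$ and a relation $Z'$ for $V_0$. Let $N$ be the projection of $\rho$ onto these two coordinates, and let $a_0,a_1,b_0,b_1$ be the corresponding entries of $x_0,x_1,y_0,y_1$. $\square$

*Proof of Lemma 5.* Let $\nu(X,Y,W)$ be a pattern whose projection onto $X,Y$ is $N$, where $W$ is a tuple of auxiliary variables. For each of the three pairs $(a,b)$ in Lemma 4(1), fix a tuple $\omega(a,b)$ such that $\nu(a,b,\omega(a,b))$ holds.

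An *index* is a pair $\lambda=(e,J)$ of an edge $e$ and a set $J\in\mathcal J$. Its *support* $\sigma(\lambda)$ is the set of vertices of $e$ at the positions outside $J$. We take variables $X_\lambda,Y_\lambda$ for each index, and a fresh tuple $W_{\lambda\mu}$ for each ordered pair of indices with disjoint supports. Put
$$\varphi=\bigwedge_{\sigma(\lambda)\cap\sigma(\mu)=\emptyset}\nu(X_\lambda,Y_\mu,W_{\lambda\mu}).$$

Let $\Lambda$ be a set of indices with pairwise intersecting supports. We define a point $z[\Lambda]\in L(\varphi)$ as follows. The pair $(X_\lambda,Y_\lambda)$ has the value $(a_1,b_1)$ if $\lambda\in\Lambda$, and $(a_0,b_0)$ otherwise. The tuple $W_{\lambda\mu}$ has the value $\omega(X_\lambda,Y_\mu)$, which is defined because $\lambda$ and $\mu$ are not both in $\Lambda$.

For a vertex $v$ and an edge $e$, put
$$\Lambda_v=\{\lambda\mid v\in\sigma(\lambda)\},\qquad\Lambda_e=\{e\}\times\mathcal J.$$
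Both sets have pairwise intersecting supports, the latter because $2s<q^2$. Let $T$ consist of the points $z[\Lambda_v]$ and $F$ of the points $z[\Lambda_e]$.

For $z\in L(\varphi)$, let $\mathcal X(z)=\{\lambda\mid z(X_\lambda)\notin Z\}$ and $\mathcal Y(z)=\{\mu\mid z(Y_\mu)\notin Z'\}$. By Lemma 4(2),
$$\sigma(\lambda)\cap\sigma(\mu)\ne\emptyset\quad\text{for all }\lambda\in\mathcal X(z),\ \mu\in\mathcal Y(z).\tag{1}$$
Call a set of indices *full* if every $J\in\mathcal J$ is the second component of one of its members. Let $\Omega$ consist of the points $z\in L(\varphi)$ for which at least one of the following holds:

- $\mathcal X(z)$ is not full;
- $\mathcal Y(z)$ is not full;
- $\mathcal X(z)\subseteq\Lambda_v$ for some vertex $v$.

The sample can be computed, and membership in $\Omega$ decided, in polynomial time.

*Statement 1.* We have $\mathcal X(z[\Lambda])=\mathcal Y(z[\Lambda])=\Lambda$, so $T\subseteq\Omega$. Each $\Lambda_e$ is full and its supports have no common vertex, so $F\cap\Omega=\emptyset$.

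*Statement 2.* Fix a balanced coloring. For each edge $e$ and color $c$, choose $J(e,c)\in\mathcal J$ containing all the positions of $e$ that have color $c$. Let $H$ consist of the patterns
$$\varphi\wedge\bigwedge_e Z(X_{(e,J)})\quad\text{and}\quad\varphi\wedge\bigwedge_e Z'(Y_{(e,J)})\qquad(J\in\mathcal J)$$
and the patterns
$$p_c=\varphi\wedge\bigwedge_e Z(X_{(e,J(e,c))})\qquad(c\in[q]).$$
The first $2|\mathcal J|$ patterns cover exactly the $z\in L(\varphi)$ for which $\mathcal X(z)$ or $\mathcal Y(z)$ is not full. If $\mathcal X(z)\subseteq\Lambda_v$ and $v$ has color $c$, then $z\in L(p_c)$, because no support $\sigma(e,J(e,c))$ contains $v$. Hence $\Omega\subseteq L(H)$.

Conversely, let $z\in L(p_c)$ with both $\mathcal X(z)$ and $\mathcal Y(z)$ full. Let $E_X$ and $E_Y$ be the sets of edges occurring in them. For each $e$, the set $\mathcal X(z)$ omits $(e,J(e,c))$, so $|E_X|\ge2$.

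Suppose that $E_Y=\{g\}$, and thus $\mathcal Y(z)=\Lambda_g$. Take $\lambda\in\mathcal X(z)$ whose edge is not $g$. Its support contains at most one vertex of $g$, so it is disjoint from some $\sigma(g,J)$. This contradicts (1). Hence $|E_Y|\ge2$.

In a sparse hypergraph, if three or four distinct edges are arranged in a cycle and consecutive ones meet, then they all have a common vertex. To see this, note that they give a closed walk of length at most 8 in the incidence graph. The walk lies in a tree and visits each of these edges only once, so it enters and leaves each of them through the same vertex.

By (1), every edge of $E_X$ meets every edge of $E_Y$. Take distinct $e,e'\in E_X$ and distinct $g,g'\in E_Y$. They form a cycle of four edges as above, or three pairwise meeting edges, or two meeting edges. In each case they have a common vertex. This vertex is determined by $g,g'$ alone, and also by $e,e'$ alone. Therefore one vertex $v$ lies in all the edges of $E_X\cup E_Y$.

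Now let $\lambda\in\mathcal X(z)$, and choose $\mu\in\mathcal Y(z)$ with a different edge. The two edges meet only in $v$, so (1) gives $v\in\sigma(\lambda)$. Thus $\mathcal X(z)\subseteq\Lambda_v$, and $z\in\Omega$.

*Statement 3.* We claim that an atom true at $z[\Lambda_v]$ for all vertices $v$ of an edge $e$ is also true at $z[\Lambda_e]$. The value of a variable in $z[\Lambda]$ depends only on whether at most two fixed indices belong to $\Lambda$. So the truth of the atom depends only on $\Lambda\cap\Theta$, for a set $\Theta$ of at most $2r$ indices.

We look for a vertex $v$ of $e$ with $\Lambda_v\cap\Theta=\Lambda_e\cap\Theta$. An index in $\Theta$ with edge $e$ excludes $s$ vertices of $e$, and an index with another edge excludes at most one. Since $2rs<q^2$, a suitable $v$ remains, and the claim follows.

Given a consistent hypothesis, color each vertex $v$ by a pattern covering $z[\Lambda_v]$. If an edge $e$ were monochromatic, its pattern would cover $z[\Lambda_e]\in F$ by the claim. So the coloring is proper. $\square$

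Without queries, the same construction gives hardness whether or not $\Gamma$ has a Mal'tsev polymorphism. The tractability proved in Section 4 is therefore due to the queries.

**Proposition 7.** *If $\Gamma$ contains a constant and $k\ge4r$, then it is NP-hard to decide, without queries, whether a sample has a consistent hypothesis in $\mathcal P_\Gamma^k$.*

*Proof.* Let $Z=\{a_0\}\in\Gamma$ and $a_1\ne a_0$. In the proof of Lemma 5, keep only the variables $X_\lambda$ and omit $\varphi$. A balanced coloring gives the consistent hypothesis $\{p_1,\dots,p_q\}$, and the proof of Statement 3 is unchanged. $\square$

The constant $k_0$ is large because one reduction has to serve all languages. For 2-CNF formulas, two patterns are enough.

**Proposition 8.** *Let $\Gamma$ consist of the Boolean clauses with at most two literals. Unless $\mathrm P=\mathrm{NP}$, the consistency problem for $\mathcal P_\Gamma^2$ cannot be solved in polynomial time using membership queries.*

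*Proof.* Proper 2-colorability of 3-uniform hypergraphs is NP-complete, and by Proposition 2(3) it remains so for sparse ones. Given a sparse $G$, take one variable for each pair of vertices that lies in an edge. Let $z_v$ be 1 exactly at the pairs containing the vertex $v$. Let $z_e$ be 1 exactly at the three pairs inside the edge $e$. The points $z_v$ are positive and the points $z_e$ are negative. The set $\Omega=\{z\mid z\le z_v\text{ for some }v\}$ contains the former and none of the latter.

For $e=(u,v,w)$, the point $z_e$ is the coordinatewise majority of $z_u,z_v,z_w$. Since majority is a polymorphism of $\Gamma$, a consistent pair of patterns yields a proper 2-coloring.

Conversely, fix a proper 2-coloring. For each color $c$, let $p_c$ consist of the clauses $\neg X\vee\neg X'$, possibly with $X=X'$, that hold at all $z_v$ with $v$ of color $c$. Clearly $\Omega\subseteq L(p_1)\cup L(p_2)$. If $z\in L(p_c)$, then any two pairs at which $z$ is 1 share a vertex of color $c$. These pairs either have a common vertex or are the three sides of a triangle. A triangle would be a monochromatic edge or would violate sparseness. Hence $z\in\Omega$, and $\Omega$ gives a 2-consistent oracle. We conclude by Lemma 3, as in Theorem 6. $\square$

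Lemma 3 shows that, for finding $k$ patterns, the oracle need not be minimal as long as it has at most $k$ patterns. We finish this section by showing that this bound is sharp in the original setting of [15]. There a *tree pattern* is a first order term, its language is the set of its ground instances, and $\mathcal{TP}^k$ is the class of sets of at most $k$ tree patterns. The proof uses iterative compression [19].

**Theorem 9.** *Let the alphabet contain two constants and a binary function symbol, let $k\ge2$, and assume $\mathrm P\ne\mathrm{NP}$. Then no polynomial time algorithm finds a consistent hypothesis in $\mathcal{TP}^k$ with every $(k+1)$-consistent membership oracle, even on samples that have a consistent hypothesis in $\mathcal{TP}^2$.*

*Proof.* Let $G$ be a 3-uniform hypergraph on $[n]$, with distinct entries in each edge, that has a proper 2-coloring. Encode $S\subseteq[n]$ by the ground term $t_S=f(c_1,f(c_2,\dots,f(c_n,a)\cdots))$, where $c_i=b$ for $i\in S$ and $c_i=a$ otherwise. As in [18], let $T_j=\{t_{\{1\}},\dots,t_{\{j\}}\}$, and let $F$ consist of the terms $t_e$ for the edges $e$.

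For each color, put distinct variables at the positions of that color and $a$ elsewhere. This gives two patterns consistent with every $\langle T_j,F\rangle$. On the other hand, the least generalization of $t_{\{u\}},t_{\{v\}},t_{\{w\}}$ has distinct variables at the positions $u,v,w$, so it covers $t_{\{u,v,w\}}$. Hence a member of $\mathcal{TP}^k$ consistent with $\langle T_n,F\rangle$ gives a proper $k$-coloring.

Suppose that the algorithm exists. Put $H_1=T_1$, and let $H_j\in\mathcal{TP}^k$ be consistent with $\langle T_j,F\rangle$. Then $H_j\cup\{t_{\{j+1\}}\}$ is consistent with $\langle T_{j+1},F\rangle$ and has at most $k+1$ patterns. We answer queries according to it, and the algorithm returns $H_{j+1}$. After $n-1$ runs we have a proper $k$-coloring, contrary to Proposition 2(2). $\square$

## 4 A polynomial time algorithm for Mal'tsev languages

In this section, $\Gamma$ is any constraint language with a Mal'tsev polymorphism $m$. It need not be closed. We first give a proper learning algorithm, and remove its equivalence queries in Section 4.4.

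The algorithm distributes positive examples among $k$ sets and proposes their least generalizations. It succeeds if each example is assigned to a target pattern that covers it. Guessing all the assignments would take exponential time. We show that membership queries supply a correct assignment for all but a *constant* number of examples, so only those have to be guessed.

### 4.1 Types and record trees

Let $H\in\mathcal P_\Gamma^k$ be the target, and let $L_1,\dots,L_k$ be the languages of its patterns, padded with empty sets if necessary. The *type* of a point $y$ is
$$I(y)=\{i\in[k]\mid y\in L_i\}.$$
A *witness set* for $y$ is a set $C\subseteq[n]$ with $|C|\le rk$ such that $I(z)\subseteq I(y)$ for every $z$ that agrees with $y$ on $C$. Every point has a witness set: for each target pattern that $y$ violates, take the variables of one violated atom. Blum and Rudich [4] use sets of this kind for DNF.

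A *record* is a triple $(w,I,C)$ with $w\in A^n$, $\emptyset\ne I\subseteq[k]$, $C\subseteq[n]$ and $|C|\le rk$. We call $I$ the type of the record. The record is *correct* if $I=I(w)$ and $C$ is a witness set for $w$.

Records are stored in the nodes of a rooted tree. The edges leaving a node $(w,I,C)$ carry distinct labels from $A^C$. The *path of a point* $y$ starts at the root, and from a node $(w,I,C)$ it follows the edge labeled $y|_C$, as long as that edge exists. A record for $y$ is *inserted* by attaching it to the last node of the path of $y$, through the missing edge. In the empty tree it becomes the root. A *record tree* is a tree built by such insertions.

**Proposition 10.** *Let $(w_1,I_1,C_1),\dots,(w_d,I_d,C_d)$ be the path of $y$ in a record tree. If $s<t$, then $w_t$ agrees with $y$ on $C_s$.*

*Proof.* When the record of $w_t$ was inserted, the path of $w_t$ left the $s$th node by the same edge as the path of $y$. $\square$

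We use the constants
$$h=|A|^{rk^2}+1,\qquad M=kh,\qquad B=|A|^{rk\,2^kM}.$$
A type is *frequent* for $y$ if at least $M$ records on the path of $y$ have that type. If no type occurs more than $M$ times on any branch of a record tree, then the tree has at most $B$ nodes. This is because each branch has at most $2^kM$ nodes and each node has at most $|A|^{rk}$ children.

### 4.2 Finding a pattern that covers an example

Fix a record tree and a point $y$. For $i\in[k]$, let $W_i$ be the set of points $w$ in the records $(w,I,C)$ on the path of $y$ with $i\in I$. Let $P_i(y)$ be the set of points obtained from $y$ by at most $k$ steps of the form
$$z\mapsto m(z,u,v)\qquad(u,v\in W_i).$$
We say that $i$ *passes* if $P_i(y)\subseteq L(H)$.

Let $cl(i)$ be the intersection of all the frequent types that contain $i$, or $[k]$ if there is none. In either case $i\in cl(i)$. Figure 1 shows the procedure that selects a pattern for $y$.

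> **Procedure:** $CLASSIFY(y,\mathcal R)$
> **Input:** A point $y$ and a record tree $\mathcal R$.
> **Given:** A membership oracle for $H$.
> **Output:** An element of $[k]$ or "None".
> **begin**
> &emsp;**for each** $i\in[k]$ **do** make a membership query with every point of $P_i(y)$;
> &emsp;**if** no $i$ passes **then** return "None";
> &emsp;return a passing $i$ for which $|cl(i)|$ is smallest;
> **end**

**Fig. 1.** A procedure for assigning an example to a pattern

The next lemma is the heart of the algorithm. The Mal'tsev identities let us copy violated atoms from several recorded points into $y$, while keeping the atoms that $y$ itself violates. We do not need to know where the latter are.

**Lemma 11.** *Suppose that all the records are correct. If $i$ passes, then $I(y)\cap cl(i)\ne\emptyset$.*

*Proof.* Write the path of $y$ as in Proposition 10, and let $D$ be a witness set for $y$. Let $\ell=k-|cl(i)|$, so that $\ell<k$. For each $j\notin cl(i)$, choose a frequent type $J_j$ that contains $i$ but not $j$.

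We first order these elements as $j_1,\dots,j_\ell$ and choose sets $Q_1,\dots,Q_\ell$ of positions on the path. Each $Q_\lambda$ will consist of $h$ positions of type $J_{j_\lambda}$ and will lie entirely before $Q_{\lambda+1}$. At stage $\lambda$, resume scanning the path where the previous stage ended. Stop as soon as $h$ records of type $J_j$ have been seen in this stage, for some $j$ not yet chosen. This determines $j_\lambda$ and $Q_\lambda$. A stage passes over at most $h$ records of any type that is still needed, and each of these types occurs at least $kh$ times. So all the stages can be completed.

Next, for $\lambda=\ell,\ell-1,\dots,1$, choose positions $s_\lambda<t_\lambda$ in $Q_\lambda$ such that $w_{s_\lambda}$ and $w_{t_\lambda}$ agree on
$$D\cup C_{s_{\lambda+1}}\cup\dots\cup C_{s_\ell}.$$
This set has at most $rk^2$ elements and $|Q_\lambda|>|A|^{rk^2}$, so such positions exist. For $\mu<\lambda$, both points agree with $y$ on $C_{s_\mu}$, by Proposition 10. Thus
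$$w_{s_\lambda}\text{ and }w_{t_\lambda}\text{ agree on }D\text{ and on }C_{s_\mu}\text{ for all }\mu\ne\lambda.\tag{2}$$

Put $z_0=y$ and $z_\lambda=m(z_{\lambda-1},w_{t_\lambda},w_{s_\lambda})$. By (2) and the identity $m(a,b,b)=a$, no step changes the coordinates in $D$, and only step $\mu$ can change those in $C_{s_\mu}$. Hence $z_\ell$ agrees with $y$ on $D$, and $I(z_\ell)\subseteq I(y)$.

On $C_{s_\mu}$, both $z_{\mu-1}$ and $w_{t_\mu}$ agree with $y$, the latter by Proposition 10. The identity $m(b,b,a)=a$ shows that $z_\mu$, and therefore $z_\ell$, agrees with $w_{s_\mu}$ on $C_{s_\mu}$. Hence $I(z_\ell)\subseteq J_{j_\mu}$, and $j_\mu\notin I(z_\ell)$.

Altogether, $I(z_\ell)\subseteq I(y)\cap cl(i)$. All the recorded points used are in $W_i$, so $z_\ell\in P_i(y)$. Since $i$ passes, $I(z_\ell)\ne\emptyset$. $\square$

**Lemma 12.** *Suppose that all the records are correct, $y\in L(H)$, and $I(y)$ is frequent for $y$. Then $CLASSIFY$ returns an element of $I(y)$.*

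*Proof.* Every $j\in I(y)$ passes, because $L_j$ contains $y$ and $W_j$ and is closed under $m$. So the procedure returns some $i$. By Lemma 11, there is $j\in I(y)\cap cl(i)$.

Every frequent type containing $i$ also contains $j$, so $cl(j)\subseteq cl(i)$. Since $j$ passes, the choice of $i$ gives $cl(j)=cl(i)$. Finally, $I(y)$ is a frequent type containing $j$. Therefore $i\in cl(i)=cl(j)\subseteq I(y)$. $\square$

### 4.3 The search procedure and its correctness and complexity

The procedure in Figure 2 maintains a tuple $\mathbf S=(S_1,\dots,S_k)$ of sets of examples. We write $\mathbf S+(i,y)$ for the result of adding $y$ to $S_i$. The algorithm $LEARN$ calls $SEARCH$ with $k$ empty sets and the empty tree, and outputs "Fail" if that call returns.

> **Procedure:** $SEARCH(\mathbf S,\mathcal R)$
> **Input:** Sets $S_1,\dots,S_k$ of points and a record tree $\mathcal R$.
> **Given:** Membership and equivalence oracles for $H$.
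> **begin**
> &emsp;make an equivalence query with $H'=\{lg(S_i)\mid S_i\ne\emptyset\}$;
> &emsp;**if** the answer is "Yes" **then** output $H'$ and halt;
> &emsp;let $y$ be the counterexample;
> &emsp;**if** $y\in L(H')$ **then** return;
> &emsp;$i:=CLASSIFY(y,\mathcal R)$;
> &emsp;**if** $i\ne$ "None" **then** $SEARCH(\mathbf S+(i,y),\mathcal R)$;
> &emsp;**if** $\mathcal R$ has fewer than $B$ nodes **then**
> &emsp;&emsp;**for each** record of the form $(y,I,C)$ **do**
> &emsp;&emsp;&emsp;$SEARCH(\mathbf S+(\min I,y),\ \mathcal R\text{ with }(y,I,C)\text{ inserted})$;
> **end**

**Fig. 2.** A recursive search with at most $B$ guesses along each line of recursion

**Theorem 13.** *For every target $H\in\mathcal P_\Gamma^k$, the algorithm $LEARN$ halts with a hypothesis in $\mathcal P_\Gamma^k$ that received the answer "Yes".*

*Proof.* We say that a call $SEARCH(\mathbf S,\mathcal R)$ is *good* if

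1. $S_i\subseteq L_i$ for every $i$,
2. all the records in $\mathcal R$ are correct, and
3. no type occurs more than $M$ times on any branch of $\mathcal R$.

The first call is good. Suppose that the answer "Yes" is never given, and consider a good call. By Proposition 1, $L(H')\subseteq L(H)$. So the counterexample $y$ is in $L(H)-L(H')$.

If $I(y)$ is frequent for $y$, then the first recursive call is good by Lemma 12. Otherwise, let $C$ be a witness set for $y$. Inserting $(y,I(y),C)$ preserves conditions 2 and 3. The resulting tree has at most $B$ nodes, so $\mathcal R$ has fewer than $B$. Hence the loop is executed, and its call with this record is good.

Thus every good call makes another good call. This is impossible, because the depth of the recursion is bounded, as the proof of the next theorem shows. $\square$

**Theorem 14.** *Whatever answers it receives, $LEARN$ terminates in time polynomial in $n$.*

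*Proof.* Each recursive call adds a point $y\notin L(H')$ to some $S_i$. Then either $S_i$ becomes nonempty or $lg(S_i)$ loses an atom. So the depth of the recursion is at most $\Delta=k(|\Gamma|n^r+1)$.

A call is determined by its depth, by the at most $B$ levels at which a record was inserted, and by the choices of $I$ and $C$ at those levels. Hence the number of calls is at most
$$(\Delta+1)\big(1+\Delta\,2^k(n+1)^{rk}\big)^B,$$
which is polynomial in $n$. In each call, $|W_i|\le B$, so $CLASSIFY$ makes a bounded number of queries. The least generalizations are computed in polynomial time by Proposition 1. $\square$

### 4.4 Replacing equivalence queries with the given examples

**Theorem 15.** *Let $\Gamma$ have a Mal'tsev polymorphism. For every fixed $k$, the consistency problem for $\mathcal P_\Gamma^k$ can be solved in polynomial time using membership queries.*

*Proof.* Run $LEARN$, and answer an equivalence query by "Yes" if the hypothesis is consistent with the sample, and by a misclassified example otherwise. The time is polynomial by Theorem 14, and any hypothesis output is a consistent member of $\mathcal P_\Gamma^k$. So the output is "Fail" if no such member exists.

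If one exists, then the oracle answers according to some consistent $H\in\mathcal P_\Gamma^k$. Every misclassified example is then a true counterexample for $H$. This is all that the proof of Theorem 13 uses about equivalence queries, so a hypothesis is output. $\square$

Combining the two sections, we obtain the dichotomy.

**Theorem 16.** *Let $\Gamma$ be a closed constraint language on a finite domain, and assume $\mathrm P\ne\mathrm{NP}$. The following are equivalent.*

1. *$\Gamma$ has a Mal'tsev polymorphism.*
2. *For every $k$, the consistency problem for $\mathcal P_\Gamma^k$ can be solved in polynomial time using membership queries.*
3. *For every $k$, $\mathcal P_\Gamma^k$ is properly learnable in polynomial time from membership and equivalence queries.*

*If $\mathrm{RP}\ne\mathrm{NP}$, they are also equivalent to the following.*

4. *For every $k$, $\mathcal P_\Gamma^k$ is properly PAC learnable in polynomial time with membership queries.*

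*Proof.* Statement 1 implies 2 and 3 by Theorems 13–15, and 3 implies 4 by the standard simulation of equivalence queries [2]. Statement 2 implies 1 by Theorem 6. Statement 3 implies 2 by the simulation in Theorem 15, with the learner stopped at its time bound.

Finally, suppose that 4 holds and 1 fails. Given an instance of $\mathrm{GAP}_{k_0}$, run the learner for $\mathcal P_\Gamma^{k_0}$ on the uniform distribution over the sample of Lemma 5. Use the oracle $\Omega$, an error bound below $1/|T\cup F|$ and confidence $2/3$, and stop the learner at its time bound. If there is a balanced coloring, it outputs a consistent member of $\mathcal P_\Gamma^{k_0}$ with probability at least $2/3$. If there is no proper $k_0$-coloring, it never does. Hence $\mathrm{RP}=\mathrm{NP}$. $\square$

It is a standard consequence of Post's classification of Boolean clones that a Boolean language has a Mal'tsev polymorphism if and only if $x\oplus y\oplus z$ is one. This gives an explicit form of the dichotomy.

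**Corollary 17.** *Let $\Gamma$ be a Boolean constraint language containing the constants, and assume $\mathrm P\ne\mathrm{NP}$. Membership queries solve the consistency problem for $\mathcal P_\Gamma^k$ in polynomial time for every fixed $k$ if and only if each relation in $\Gamma$ is the solution set of a system of linear equations over $\mathrm{GF}(2)$.*

## 5 Concluding remarks

We determined, for all closed constraint languages on finite domains, when queries overcome the hardness of finding a consistent union of any fixed number of patterns. The algorithm of [15] rests on compactness: over a large alphabet, a pattern covered by a union is covered by one of its members. Over a fixed finite domain this fails once $k\ge|A|$. What takes its place is the ability to combine violations of different patterns in one point, and a Mal'tsev operation provides it. Without such an operation, a definable constraint forbids two violations from occurring together, and this can be used to hide which examples belong to the same pattern.

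Three limitations remain. First, the degree of our polynomial is doubly exponential in a polynomial of $k$. For $k$-term DNF, time $g(k)\,n^{O(1)}$ is possible [6], and we do not know whether this holds for all Mal'tsev languages. Second, Theorem 6 applies only from $k=k_0$ on. Proposition 8 shows that hardness can begin at $k=2$, but we have no classification for each small value of $k$. Third, our patterns have no quantifiers and range over a finite domain. It would be interesting to extend the dichotomy to unions of conjunctive queries, and to constraints over infinite domains such as the ground terms.
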